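# Diffusion Models Under the Manifold Hypothesis with Unknown Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can learn an $\alpha$-smooth distribution on an unknown $d$-dimensional, $\beta$-smooth manifold at the rate $n^{-(\alpha+1)/(2\alpha+d)}$, up to logarithms, even when the ambient dimension is large. This guarantee requires training samples that lie exactly on the manifold.

We extend it to samples corrupted by bounded noise whose law is unknown and may change arbitrarily from point to point. Suppose that the noise has norm at most $\gamma$, tangential part at most $\theta$ and conditional mean at most $b$. For $d\ge3$ and codimension at least four, the minimax Wasserstein rate for the clean distribution is
$$n^{-\frac{\alpha+1}{2\alpha+d}}+\theta^{\frac{2(\alpha+1)}{\alpha+2}}+(\gamma\theta)^{\frac{\beta}{\beta+1}}+\gamma^{\beta}+b .$$
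The minimax score matching loss is its square, up to one logarithm. A single estimator attains both rates without knowing $\gamma$, $\theta$ or $b$, with constants independent of the ambient dimension.

## 1 Introduction

Diffusion models [15, 24] generate data by reversing a process that adds Gaussian noise. Their statistical accuracy depends on how well the score of this process can be learned. The manifold hypothesis explains why this is possible in high dimension: for data on a $d$-dimensional manifold in $\mathbb R^D$, the rates are governed by $d$.

Measured data lie only near a manifold, and the law of the measurement error is rarely known. A model that reproduces its training distribution also reproduces this error. We ask how accurately the score of the *clean* distribution can be learned in this situation.

### 1.1 Related Works

Near-minimax rates for diffusion models were obtained by Oko et al. [19] in Euclidean space and by Tang and Yang [25] on manifolds. Azangulov, Rousseau and Deligiannidis [1, Theorem 3.1] removed the polynomial dependence on $D$. For $d\ge3$, their score estimator has weighted loss $n^{-2(\alpha+1)/(2\alpha+d)}\operatorname{polylog}n$ and satisfies a tail bound of order $\log n$. They assume noiseless samples, $\log D=O(\log n)$ and $\beta\ge\frac d{d-2}(\alpha+1)$, and they leave bounded ambient noise as an open direction.

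Later work on intrinsic rates [5, 6, 11, 28] also uses samples from the target itself. Yakovlev and Puchkin [27] allow Gaussian noise around a low-dimensional set, but their target is the noisy law. Daras et al. [7] train on samples corrupted by known Gaussian noise.

The closest result with unknown noise is due to Divol [8]. He proves the dimension-free Wasserstein rate $n^{-(\alpha+1)/(2\alpha+d)}$ for $\beta\ge\alpha+1$, and allows small normal noise of size $\gamma$ at an additive cost $\gamma$. This cost is inherited from the manifold estimator of Aamari and Levrard [2]. Better accuracy is known for estimating the manifold alone when the noise has a prescribed form [3, 12, 17]. Puchkin and Spokoiny [22] study Hausdorff estimation of $C^2$ manifolds under unknown centered noise. We adopt their idea of bounding the tangential part of the noise separately.

### 1.2 Our Contribution

We extend [1, Theorem 3.1] to arbitrary bounded noise and determine the exact cost of the noise in Wasserstein distance. Three special cases, for $d\ge3$, are as follows.

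| Noise of norm at most $\gamma$ | Cost | The noiseless rate persists exactly when |
|---|---|---|
| arbitrary | $\gamma$ | $\gamma\lesssim n^{-\frac{\alpha+1}{2\alpha+d}}$ |
| centered | $\gamma^{\frac{2(\alpha+1)}{\alpha+2}}$ | $\gamma\lesssim n^{-\frac{\alpha/2+1}{2\alpha+d}}$ |
| centered and normal | $\gamma^\beta$ | $\gamma\lesssim n^{-\frac{\alpha+1}{\beta(2\alpha+d)}}$ |

Centering alone therefore reduces the cost from linear to nearly quadratic for very smooth densities. No independence, symmetry or regularity of the noise is needed. Between the last two rows lies a further regime, governed by the correlation between tangential and normal errors.

Without noise, our theorem needs only $\beta\ge\max(2,\alpha+1)$ and places no condition on $D$. The loss bound in that case already follows from [8] and [1, Section 7]. Our contribution is the dependence on the noise, the adaptation to it, and the matching lower bounds. As in [1, Section 7], our estimator is the exact score of an estimated measure. We do not analyze the ReLU empirical risk minimizer of [1, Theorem 3.3].

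Section 2 introduces the model and Section 3 states the results. Sections 4–6 prove the upper bounds and Section 7 proves the lower bounds. Auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Score-Matching Generative Models

Put $c_t=e^{-t}$ and $\sigma_t^2=1-c_t^2$. For $X\sim\mu$ and an independent $Z\sim\mathcal N(0,\mathrm{Id}_D)$, let $\mu_t$ be the law of $X_t=c_tX+\sigma_tZ$. Its score is
$$s_\mu(t,x)=\frac{c_te_\mu(t,x)-x}{\sigma_t^2},\qquad e_\mu(t,x)=\mathbb E[X\mid X_t=x].$$
We use the loss of [1],
$$\mathcal L_{T,T'}(\hat s;\mu)=\int_T^{T'}\sigma_t^2\int\|\hat s(t,x)-s_\mu(t,x)\|^2\,\mu_t(dx)\,dt .$$
For compactly supported $\mu,\nu$, de Bruijn's identity and the convexity of relative entropy give (see [1, Appendix C.2])
$$\frac d{dt}\mathsf{KL}(\mu_t\|\nu_t)=-2\int\|s_\mu-s_\nu\|^2d\mu_t,\qquad \mathsf{KL}(\mu_t\|\nu_t)\le\frac{c_t^2}{2\sigma_t^2}W_2^2(\mu,\nu).\tag{2.1}$$

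### 2.2 Manifold Hypothesis and Noise

Fix $d\ge1$, $\alpha>0$, $\beta\ge\max(2,\alpha+1)$ and $L\ge1$. The $C^a$ norm bounds the derivatives up to order $k=\lceil a\rceil-1$ and the $(a-k)$-Hölder constant of the $k$th derivative, all in operator norm.

Let $\pi_x$ be the orthogonal projection onto $T_xM$. If $M$ has reach at least $1/L$, the map $y\mapsto\pi_x(y-x)$ on $M$ has a local inverse $\Phi_x$ defined on $B_{T_xM}(0,1/(8L))$. The image of $\Phi_x$ contains $M\cap B(x,1/(8L))$; see [1, Section 2.2].

**Assumption A.** $M\subset\bar B(0,L)\subset\mathbb R^D$ is a compact connected $d$-dimensional submanifold without boundary. Its reach is at least $1/L$, and $\|\Phi_x\|_{C^\beta}\le L$ for all $x\in M$.

**Assumption B.** $\mu$ has a density $p$ with respect to the volume measure of $M$, with $1/L\le p\le L$ and $\|p\circ\Phi_x\|_{C^\alpha}\le L$ for all $x\in M$.

This is the model of [1], with connectedness made explicit as in [8].

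**Assumption C.** We observe independent copies $y_1,\dots,y_n$ of $Y=X+\xi$, where $X\sim\mu$ and, almost surely,
$$\|\xi\|\le\gamma,\qquad\|\pi_X\xi\|\le\theta,\qquad\|\mathbb E[\xi\mid X]\|\le b .$$
Here $0\le\theta,b\le\gamma\le1$.

Every noise bounded by $\gamma$ satisfies Assumption C with $\theta=b=\gamma$.

### 2.3 Notation

Let $\varepsilon_n=n^{-(\alpha+1)/(2\alpha+d)}$ for $d\ge3$. Let $\varepsilon_n=\sqrt{\log n/n}$ for $d=2$ and $\varepsilon_n=n^{-1/2}$ for $d=1$. Define
$$\varepsilon_\star=\max\Big\{\varepsilon_n,\ \theta^{\frac{2(\alpha+1)}{\alpha+2}},\ (\gamma\theta)^{\frac\beta{\beta+1}},\ \gamma^\beta,\ b\Big\}.\tag{2.2}$$
Constants $C,c>0$ depend only on $d,\alpha,\beta,L$. We write $B_d$ for balls in $\mathbb R^d$ and $H^{-1}$ for the dual of $H^1(\mathbb R^d)$.

## 3 Approximation of the Score Function from Noisy Samples

**Theorem 3.1.** *There is an estimator $\hat\mu$, depending only on the sample and on $d,\alpha,\beta,L$, which is a probability measure on $\bar B(0,L)$ with at most $Cn^{d/2}$ atoms and has the following properties. Put $\hat s=s_{\hat\mu}$. Under Assumptions A–C, for all $n\ge2$ and all $D,\gamma,\theta,b$:*

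*(i) $\mathbb E\,W_2^2(\mu,\hat\mu)\le C\varepsilon_\star^2$.*

*(ii) For every $\underline T>0$,*
$$\mathbb E\,\mathcal L_{\underline T,\infty}(\hat s;\mu)\le C\varepsilon_\star^2\log(1/\sigma_{\underline T}).$$

*(iii) With probability at least $1-Cn^{-2}$ over the sample, for all $x\in M$, $t\ge\varepsilon_\star^2$ and $\eta\in(0,1)$,*
$$\mathbb P_Z\Big(\|\sigma_t\hat s(t,c_tx+\sigma_tZ)+Z\|>C\sqrt{\log(n/\eta)}\Big)\le\eta .$$

For $\gamma=0$ and $d\ge3$, parts (ii) and (iii) imply the two conclusions of [1, Theorem 3.1]. None of the five terms in (2.2) can be improved.

**Theorem 3.2.** *Let $d\ge3$, $D\ge d+4$, $L\ge L_0(d,\alpha,\beta)$ and $\varepsilon_\star\le c$. Put $T_\star=\varepsilon_\star^{(\alpha+2)/(\alpha+1)}$. Then*
$$\inf_{\tilde\mu}\sup\mathbb E\,W_1(\mu,\tilde\mu)\ge c\varepsilon_\star,\qquad\inf_{\tilde s}\sup\mathbb E\,\mathcal L_{T_\star,1}(\tilde s;\mu)\ge c\varepsilon_\star^2 .$$
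*The suprema are over Assumptions A–C, and the estimators may depend on $\gamma,\theta,b$. If one of the last three terms attains the maximum in (2.2), the second bound improves to $c\varepsilon_\star^2\log(1/\varepsilon_\star)$.*

The optimal rate carries over to generated samples.

**Corollary 3.3.** *There is a DDPM sampler using $O(\varepsilon_n^{-2}\log^2n)$ evaluations of the denoiser $e_{\hat\mu}$ whose output law $\hat\mu_{\rm gen}$ satisfies $\mathbb E\,W_1(\mu,\hat\mu_{\rm gen})\le C\varepsilon_\star$.*

### 3.1 Construction of the estimator

We use a small constant $r$ and a second small constant $\bar\varepsilon$, chosen after $r$. Both depend only on $d,\alpha,\beta,L$. If $\varepsilon_n>\bar\varepsilon$, set $\hat\mu=\delta_0$. Splitting the data changes only constants, so we assume that an independent *pilot sample* of size $n$ is available.

**Step 1: coarse charts.** Let $G_1,\dots,G_J$ be a maximal $r$-separated subset of the pilot sample. Among the vectors of norm at most $r$ from $G_j$ to pilot points, choose $d$ that span the largest volume. Let $P_j:\mathbb R^d\to\mathbb R^D$ be a linear isometry onto their span, and put $Q_j=\mathrm{Id}-P_jP_j^T$.

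Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Put
$$\kappa_j(y)=\kappa(\|y-G_j\|^2/r^2),\qquad\chi_j=\kappa_j\prod_{l<j}(1-\kappa_l).$$
The $\chi_j$ sum to one on $\bigcup_jB(G_j,2r)$, and $\chi_j$ vanishes outside $B(G_j,3r)$. Their derivatives have operator norms bounded independently of $D$.

Steps 2–4 are run for every *level* $\varepsilon\in\{\bar\varepsilon,\bar\varepsilon/2,\bar\varepsilon/4,\dots\}$ with $\varepsilon\ge\varepsilon_n$. They use the bandwidths
$$h=\varepsilon^{1/\beta}/r,\qquad\ell=\varepsilon^{1/(\alpha+1)} .$$
We omit the index $j$ when working in one chart.

**Step 2: denoising.** Write $a_i=P^T(y_i-G)$ and $a_i^\perp=Q(y_i-G)$. For each $z\in h\mathbb Z^d$ with $|z|\le5r$, let
$$I_z=\{i:\|y_i-G\|\le8r,\ |a_i-z|_\infty\le2h\}.$$
Let $w(v)=(1-|v|_\infty)_+$. Starting from $u_i^0=a_i$ for $i\in I_z$, iterate
$$f^k=\arg\min_g\sum_{i\in I_z}w\Big(\frac{u_i^k-z}h\Big)\|a_i^\perp-g(u_i^k)\|^2,\qquad u_i^{k+1}=a_i+\nabla f^k(u_i^k)^T\big(a_i^\perp-f^k(u_i^k)\big).\tag{3.1}$$
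The minimum is over polynomials $g:\mathbb R^d\to\operatorname{Im}Q$ of degree less than $\beta$. This is a local polynomial version of the alternation between smoothing and projection of Hastie and Stuetzle [14]. Related iterations appear in [3, 22].

Stop at $k=\lceil\log_2(1/\varepsilon)\rceil$ and put $\hat F_z(u)=G+Pu+f^k(u)$. Let $z(u)$ be a point of $h\mathbb Z^d$ nearest to $u$. For $i\in I=\{i:\|y_i-G\|\le4r\}$, put $\hat x_i=\hat F_{z(a_i)}(u_i^k)$, using the run at $z(a_i)$.

**Step 3: densities.** Let $K_0$ be smooth, even and supported in $B_d(0,1/2)$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $K=2K_0-K_0*K_0$ and $K_\ell=\ell^{-d}K(\cdot/\ell)$. Define
$$\hat q=\frac1n\sum_{i\in I}\chi(\hat x_i)\,K_\ell\big(\cdot-P^T(\hat x_i-G)\big).$$
Let $(\hat g_j)_j$ be the projection of $(\hat q_j)_j$, in the Hilbert space $(H^{-1})^J$, onto the closed convex set
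$$\mathcal Q=\Big\{(g_j)_j:\ 0\le g_j\le2L\,\mathbf 1_{B_d(0,3r)},\ \sum_j\int g_j=1\Big\}.$$

**Step 4: a discrete measure.** For each $j$ and each $u\in\varepsilon\mathbb Z^d$ with $|u|\le4r$, project $\hat F_{j,z(u)}(u)$ onto $\bar B(0,L)$ and call the result a *site*. Give it the mass that $\hat g_j$ assigns to $u+[-\varepsilon/2,\varepsilon/2)^d$. This defines $\hat\mu_\varepsilon$. If some operation is not well defined, or if $J$ exceeds the bound in Lemma 4.1, use the single site $0$ instead.

**Step 5: choice of level.** We use a rule of Lepski's type [16], with the constant $C_1$ from (5.3). Let $\hat\varepsilon$ be the smallest level such that
$$W_2(\hat\mu_\varepsilon,\hat\mu_{2\varepsilon})\le6C_1\varepsilon\quad\text{for all levels }\hat\varepsilon\le\varepsilon<\bar\varepsilon .$$
With $\mathcal A$ the set of all sites of all levels, put
$$\hat\mu=(1-1/n)\,\hat\mu_{\hat\varepsilon}+(1/n)\operatorname{Unif}(\mathcal A).$$
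By construction, $|\mathcal A|\le C\varepsilon_n^{-d}\le Cn^{d/2}$.

### 3.2 Proof sketch

We compare the estimator with an oracle that observes the nearest points of the $y_i$ on $M$. The iteration (3.1) approaches the oracle regression as soon as $h$ is a large multiple of $\gamma$. That regression has bias $h^\beta+\gamma\theta/h+b$. The oracle density estimate has bias $\ell^{\alpha+1}+\theta^2/\ell+\gamma\theta+b$ in $H^{-1}$, because conditioning on $X$ controls the first-order effect of the noise. Balancing these two expressions gives (2.2).

## 4 Manifold Approximation

In this section $C$ and $c$ do not depend on $r$, and $C_r$ denotes a constant that may. Call the pilot sample *good* if its clean points are $r^2$-dense in $M$.

**Lemma 4.1.** *Let $r$ be small and $\gamma\le r^2$. The pilot sample is good with probability at least $1-C_re^{-n/C_r}$. In that case $J\le Cr^{-d}$ and the balls $B(G_j,2r)$ cover $M$. Moreover, each chart has a map $f:B_d(0,10r)\to\operatorname{Im}Q$ such that:*

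*(a) $F(u)=G+Pu+f(u)$ takes values in $M$, and its image contains $M\cap B(G,10r)$;*

*(b) $\|f\|_{C^\beta}\le C$, $\|f\|_\infty\le Cr^2$ and $\|\nabla f\|_\infty\le Cr$;*

*(c) the density $\varrho$ of $\mu$ in the coordinate $u$ satisfies $1/L\le\varrho\le2L$ and $\|\varrho\|_{C^\alpha}\le C$.*

**Lemma 4.2.** *Let $\gamma<1/(16L)$, and let $X'$ be the point of $M$ nearest to $Y$. Then $\|Y-X'\|\le\gamma$, $\|X'-X\|\le2\theta$, and*
$$\|\mathbb E[X'-X\mid X]\|+\|\mathbb E[Y-X'\mid X]\|\le C(b+\gamma\theta).$$

Both lemmas are proved in Appendix A.

Through Section 5.1, we condition on a good pilot sample and fix a level $\varepsilon\in[\varepsilon_\star,\bar\varepsilon]$. Taking $\bar\varepsilon$ small forces $n$ to be large. The definitions and $\beta\ge\alpha+1$ then give
$$\begin{gathered}\gamma\le rh,\qquad2\theta\le\ell\le rh,\qquad4\sqrt d\,h\le r,\\ b\le\varepsilon,\qquad\gamma\theta\le\varepsilon h,\qquad\theta^2\le\varepsilon\ell,\qquad n\ell^d\ge n^c,\qquad h^{2-d}/n\le\varepsilon_n^2 .\end{gathered}\tag{4.1}$$

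Let $x_i'$ be the point of $M$ nearest to $y_i$. If $\|y_i-G\|\le8r$, write $x_i'=F(u_i)$ and
$$\eta_i=a_i^\perp-f(u_i)=Q(y_i-x_i'),\qquad\|\eta_i\|\le\gamma .$$
Since $y_i-x_i'$ is orthogonal to the image of $P+\nabla f(u_i)$,
$$u_i=a_i+\nabla f(u_i)^T\eta_i .\tag{4.2}$$

Let $\mathbf m(v)$ be the vector of monomials of degree less than $\beta$, and put $v_i=(u_i-z)/h$. The oracle regression is described by
$$\Gamma_z=\frac1{nh^d}\sum_{i\in I_z}(w\,\mathbf m\mathbf m^T)(v_i),\qquad S_z=\frac1{nh^d}\sum_{i\in I_z}\eta_i\,(w\,\mathbf m)(v_i)^T .$$
Using the Frobenius norm, put $\zeta_z=\|S_z-\mathbb ES_z\|$ and $\delta_z=h^\beta+\|S_z\|$.

**Lemma 4.3.** *We have $\|\mathbb ES_z\|\le C\varepsilon$ and $\mathbb E\zeta_z^2\le Ch^{2-d}/n$. With probability at least $1-n^{-3}$, in all charts and for all $z$:*

*(a) every cube of side $\rho\ge\ell$ contains at most $Cn\rho^d$ of the points $u_i$;*

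*(b) $\Gamma_z\succeq c\,\mathrm{Id}$;*

*(c) $\zeta_z\le C\varepsilon_n\sqrt{\log n}$.*

The proof is in Appendix B. On this event,
$$\varepsilon\le\delta_z\le C_r\varepsilon+\zeta_z\le C_r\big(\varepsilon+\varepsilon_n\sqrt{\log n}\big).\tag{4.3}$$
In particular,
$$\delta_z/\ell\le C_r\big(\varepsilon^{\alpha/(\alpha+1)}+\varepsilon_n^{\alpha/(\alpha+1)}\sqrt{\log n}\big),$$
which is as small as we wish when $\bar\varepsilon$ is small.

**Proposition 4.4.** *Let $B_z=\{u:|u-z|_\infty\le4h\}$. On the event of Lemma 4.3, the iteration (3.1) is well defined and*
$$\sup_{B_z}\|\hat F_z-F\|\le C\delta_z,\qquad\|\hat x_i-x_i'\|\le C\delta_{z(a_i)}\le\ell\quad(i\in I).$$

*Proof.* Put $E_k=\max_{i\in I_z}|u_i^k-u_i|$. We have $E_0\le\gamma\le rh$, $\delta_z\le rh$ and $|I_z|\le Cnh^d$. Suppose that $E_k\le rh$. Then all $u_i$ and $u_i^k$ with $i\in I_z$ lie in $B_z$.

Put $v_i^k=(u_i^k-z)/h$. The functions $w\mathbf m$ and $w\mathbf m\mathbf m^T$ are bounded and Lipschitz. Hence the Gram matrix $\Gamma^k$ formed with the $v_i^k$ differs from $\Gamma_z$ by at most $CE_k/h\le Cr$. For small $r$, its inverse exists and has norm at most $C$.

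Let $f_z$ be the Taylor polynomial of $f$ at $z$ of degree $\lceil\beta\rceil-1$. On $B_z$,
$$\|f-f_z\|+h\|\nabla f-\nabla f_z\|\le Ch^\beta .$$
By the normal equations, $f^k-f_z=H\,\mathbf m((\cdot-z)/h)$, where
$$H\,\Gamma^k=\frac1{nh^d}\sum_{i\in I_z}\Big[\eta_i+\big(f(u_i)-f(u_i^k)\big)+(f-f_z)(u_i^k)\Big](w\mathbf m)(v_i^k)^T .$$
The three terms contribute at most $\|S_z\|+C\gamma E_k/h$, $CE_k$ and $Ch^\beta$. Therefore
$$\sup_{B_z}\big(\|f^k-f\|+h\|\nabla f^k-\nabla f\|\big)\le C(\delta_z+E_k).\tag{4.4}$$
With Lemma 4.1(b), this gives $\|\nabla f^k\|\le Cr$ on $B_z$.

Subtracting (4.2) from (3.1),
$$u_i^{k+1}-u_i=\big(\nabla f^k(u_i^k)-\nabla f(u_i)\big)^T\eta_i+\nabla f^k(u_i^k)^T\big(f(u_i)-f^k(u_i^k)\big).$$
The first term is at most $C(\gamma/h)(\delta_z+E_k)$ and the second at most $Cr(\delta_z+E_k)$. For small $r$ we obtain
$$E_{k+1}\le\tfrac12(\delta_z+E_k)\le rh .$$
By induction, $E_k\le\delta_z+2^{-k}$, which is at most $2\delta_z$ at the last step. Both claims now follow from (4.4). ∎

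From now on $r$ is fixed and absorbed into the constants.

## 5 Wasserstein Convergence

### 5.1 Density Estimation in a Chart

Put $q_j=(\chi_j\circ F_j)\varrho_j$, extended by zero. Then $\|q_j\|_{C^\alpha(\mathbb R^d)}\le C$, $(q_j)_j\in\mathcal Q$, and $\mu=\sum_j(F_j)_\#(q_j\,du)$. In each chart, let $\bar\delta^2=\sum_zh^d\delta_z^2$.

**Proposition 5.1.** *There is a random variable $U$, the same for all levels, with $\mathbb EU^2\le C\varepsilon_n^2$, such that on the event of Lemma 4.3*
$$\|\hat q-q\|_{H^{-1}}\le C(\varepsilon+\bar\delta+U).$$

*Proof.* Let $\nu_n=\frac1n\sum_{i\le n}\chi(x_i')\delta_{P^T(x_i'-G)}$ and $q'=K_\ell*\nu_n$. Only indices $i\in I$ contribute to $\nu_n$.

Take a smooth $\varphi$ with $\|\varphi\|_{H^1}\le1$, and define
$$\Psi(y)=\chi(y)\,(K_\ell*\varphi)(P^T(y-G)),\qquad\varphi^*(u)^2=\ell^{-d}\int_{B_d(u,2\ell)}\big(\varphi^2+|\nabla\varphi|^2\big).$$
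Then $\|\varphi^*\|_{L^2}\le C$. Let at most one derivative fall on $\varphi$ and any other derivative of the convolution on $K_\ell$. This gives
$$\|\nabla\Psi(y)\|+\ell\|\nabla^2\Psi(y)\|\le C\varphi^*(u)\quad\text{if }|P^T(y-G)-u|\le\ell .\tag{5.1}$$
We split $\hat q-q$ into four terms.

*Denoising error.* By (5.1), Proposition 4.4 and Cauchy–Schwarz,
$$|\langle\hat q-q',\varphi\rangle|=\Big|\frac1n\sum_{i\in I}\big(\Psi(\hat x_i)-\Psi(x_i')\big)\Big|\le C\Big(\frac1n\sum_{i\in I}\delta_{z(a_i)}^2\Big)^{1/2}\Big(\frac1n\sum_{i\in I}\varphi^*(u_i)^2\Big)^{1/2}.$$
By Lemma 4.3(a), the first factor is at most $C\bar\delta$. By the same lemma and Fubini's theorem, the second is at most $C$.

*Sampling error.* Put $\ell_n=\varepsilon_n^{1/(\alpha+1)}\le\ell$, and let $\mathcal F$ be the Fourier transform. Since $K$ is smooth, $\|q'-\mathbb Eq'\|_{H^{-1}}\le CU$, where
$$U^2=\int\frac{|\mathcal F(\nu_n-\mathbb E\nu_n)(\omega)|^2}{(1+|\omega|^2)(1+\ell_n|\omega|)^{2d}}\,d\omega .$$
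The numerator has expectation at most $1/n$. Thus $n\mathbb EU^2$ is at most $C$, $C\log n$ or $C\ell_n^{2-d}$, for $d=1$, $d=2$ or $d\ge3$ respectively. In all cases $\mathbb EU^2\le C\varepsilon_n^2$.

*Bias due to the noise.* We have $\langle\mathbb Eq'-K_\ell*q,\varphi\rangle=\mathbb E[\Psi(X')-\Psi(X)]$. Expand $\Psi$ to second order at $X$, and condition on $X$ in the linear term. Lemma 4.2, (5.1) and (4.1) bound the result by
$$C\Big(b+\gamma\theta+\frac{\theta^2}\ell\Big)\,\mathbb E\Big[\varphi^*(P^T(X-G))\mathbf 1_{\|X-G\|\le4r}\Big]\le C\varepsilon .$$

*Smoothing bias.* Let $K_{0,\ell}=\ell^{-d}K_0(\cdot/\ell)$ and $g=q-K_{0,\ell}*q$. Then $\|g\|_{L^2}\le C\ell^\alpha$ and $q-K_\ell*q=g-K_{0,\ell}*g$. Since $|1-\mathcal FK_0(\ell\omega)|\le C\ell|\omega|$,
$$\|q-K_\ell*q\|_{H^{-1}}\le C\ell^{\alpha+1}=C\varepsilon .$$
Adding the four bounds proves the claim. ∎

Negative Sobolev norms control Wasserstein distances [8, 18, 20]. We need the following version, proved in Appendix A.

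**Lemma 5.2.** *For every $(g_j)_j\in\mathcal Q$,*
$$W_2\Big(\mu,\sum_j(F_j)_\#(g_j\,du)\Big)\le C\sum_j\|g_j-q_j\|_{H^{-1}}.$$

### 5.2 Proof of Theorem 3.1(i)

If $\varepsilon_\star>\bar\varepsilon$, the claim follows from $W_2\le2L$. Otherwise, let $\mathcal E$ be the event that the pilot sample is good and that Lemma 4.3(a)–(c) hold at all levels $\varepsilon\ge\varepsilon_\star$. There are $O(\log n)$ levels, so $\mathbb P(\mathcal E^c)\le Cn^{-2}$.

Work on $\mathcal E$ and fix such a level. Put $\bar\mu=\sum_j(F_j)_\#(\hat g_j\,du)$. Projection onto $\mathcal Q$ does not increase the distance to $(q_j)_j$. Hence Proposition 5.1 and Lemma 5.2 give
$$W_2(\mu,\bar\mu)\le C\sum_j(\varepsilon+\bar\delta_j+U_j).$$

By Proposition 4.4, the site indexed by $(j,u)$ is within $C\delta_{j,z(u)}$ of $F_j(u')$ for every $u'$ in its cube. The sites with given $j$ and $z(u)$ have total mass at most $Ch^d$. Therefore $W_2^2(\bar\mu,\hat\mu_\varepsilon)\le C\sum_j\bar\delta_j^2$.

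Let $\varepsilon'$ be the level in $[\varepsilon_\star,2\varepsilon_\star)$. The same estimate on the sites, at level $\varepsilon'$, together with (4.3) shows that
$$\sup_{x\in M}\operatorname{dist}(x,\mathcal A)\le C\varepsilon_\star\sqrt{\log n}.\tag{5.2}$$

Combining the two Wasserstein bounds with (4.3), we get, at all levels $\varepsilon\ge\varepsilon_\star$,
$$W_2(\mu,\hat\mu_\varepsilon)\le C_1\varepsilon+R,\qquad R^2=C\sum_j\Big(U_j^2+\sum_{\varepsilon\ge\varepsilon_\star}\sum_zh^d\zeta_{j,z}^2\Big).\tag{5.3}$$
The level $\varepsilon$ contributes at most $Ch^{2-d}/n$ to $\mathbb E[R^2\mathbf 1_{\mathcal E}]$. These terms form a geometric series if $d\ne2$, and there are $O(\log n)$ of them if $d=2$. So $\mathbb E[R^2\mathbf 1_{\mathcal E}]\le C\varepsilon_n^2$.

If $\hat\varepsilon\le\varepsilon'$, summing the inequalities of Step 5 gives $W_2(\mu,\hat\mu_{\hat\varepsilon})\le7C_1\varepsilon'+R$.

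If $\hat\varepsilon>\varepsilon'$, the test fails at the level $\varepsilon=\hat\varepsilon/2\ge\varepsilon_\star$. Then (5.3) gives $6C_1\varepsilon<3C_1\varepsilon+2R$, and so $W_2(\mu,\hat\mu_{\hat\varepsilon})\le2C_1\varepsilon+R\le3R$.

Finally, $W_2^2(\hat\mu,\hat\mu_{\hat\varepsilon})\le4L^2/n$, and $\mathcal E^c$ contributes at most $Cn^{-2}$ to the risk. This proves (i). ∎

## 6 Bounds on the Score Function and the Sampler

*Proof of Theorem 3.1(ii).* Let $k(t)=\mathsf{KL}(\mu_t\|\hat\mu_t)$. Integrate by parts, using (2.1) and $(\sigma_t^2)'=2c_t^2$:
$$\mathcal L_{\underline T,\infty}(\hat s;\mu)=\frac{\sigma_{\underline T}^2}2k(\underline T)+\int_{\underline T}^\infty c_t^2k(t)\,dt\le\frac{W_2^2(\mu,\hat\mu)}4\Big(c_{\underline T}^2+\int_{\underline T}^\infty\frac{2c_t^4}{\sigma_t^2}dt\Big).$$
The bracket equals $2\log(1/\sigma_{\underline T})$. Now apply (i). ∎

*Proof of Theorem 3.1(iii).* The argument is a finite version of the posterior localization in [1, Section 4]. We may assume (5.2), which holds on $\mathcal E$ and is trivial if $\varepsilon_\star>\bar\varepsilon$.

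Put $\lambda=c_t/\sigma_t\le(2t)^{-1/2}$ and $\rho_v=\lambda\|v-x\|$ for $v\in\mathcal A$. Then $\min_v\rho_v\le C\sqrt{\log n}$. We have
$$\sigma_t\hat s(t,c_tx+\sigma_tZ)+Z=\lambda\sum_v\omega_v(v-x),\qquad\omega_v\propto\hat\mu(\{v\})\,e^{\lambda\langle Z,v-x\rangle-\rho_v^2/2},$$
where the $\omega_v$ sum to one.

Let $B^2=2\log(2|\mathcal A|/\eta)$. With probability at least $1-\eta$, for all $v$,
$$|\lambda\langle Z,v-x\rangle|\le B\rho_v\le B^2+\rho_v^2/4 .$$
Every site has mass at least $1/(n|\mathcal A|)$, so on this event
$$\sum_v\omega_ve^{\rho_v^2/4}\le n|\mathcal A|\exp\Big(2B^2+\tfrac34\min_v\rho_v^2\Big).$$
Jensen's inequality gives $(\sum_v\omega_v\rho_v)^2\le C\log(n/\eta)$. ∎

*Proof of Corollary 3.3.* We use the information-theoretic method of Reeves and Pfister [23]. Condition on the data. Let $\hat X\sim\hat\mu$ and $V_\Lambda=\Lambda\hat X+B_\Lambda$, where $B$ is an independent Brownian motion. Put
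$$e_\Lambda(v)=\mathbb E[\hat X\mid V_\Lambda=v],\qquad\operatorname{mmse}(\Lambda)=\mathbb E\|\hat X-e_\Lambda(V_\Lambda)\|^2 .$$
For $\Lambda=c_t^2/\sigma_t^2$ we have $e_\Lambda(v)=e_{\hat\mu}(t,\sigma_t^2v/c_t)$, and $e_0$ is the mean of $\hat\mu$. The function $\operatorname{mmse}$ is nonincreasing. By [13], $\int_0^\Lambda\operatorname{mmse}$ is twice the mutual information of $\hat X$ and $V_\Lambda$. It is therefore at most $2\log|\mathcal A|\le C\log n$.

Let $\tau=\varepsilon_n^2/\log n$ and $\Lambda_k=(1+\tau)^k-1$, and put $\Delta_k=\Lambda_{k+1}-\Lambda_k$. In these coordinates the DDPM scheme is
$$\bar V_0=0,\qquad\bar V_{k+1}=\bar V_k+\Delta_ke_{\Lambda_k}(\bar V_k)+\sqrt{\Delta_k}\,Z_k ,$$
with independent standard Gaussian $Z_k$. Stop at the first $N$ with $\Lambda_N\ge1/\tau$ and output $e_{\Lambda_N}(\bar V_N)$. Then $N=O(\varepsilon_n^{-2}\log^2n)$.

In its own filtration, $V$ has drift $e_\Lambda(V_\Lambda)$, which is a bounded martingale. Girsanov's theorem gives
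$$2\,\mathsf{KL}(V_{\Lambda_N}\|\bar V_N)\le\sum_{k<N}\Delta_k\operatorname{mmse}(\Lambda_k)-\int_0^{\Lambda_N}\operatorname{mmse}\le\tau L^2+\tau\int_0^{\Lambda_N}\operatorname{mmse}\le C\varepsilon_n^2 .$$
The middle inequality uses $\Delta_0=\tau$ and $\Delta_k=(1+\tau)\Delta_{k-1}$. Also $\operatorname{mmse}(\Lambda_N)\le C\log n/\Lambda_N\le C\varepsilon_n^2$. The output lies in $\bar B(0,L)$, so Pinsker's inequality gives $W_1(\hat\mu_{\rm gen},\hat\mu)\le C\varepsilon_n$. Theorem 3.1(i) completes the proof. ∎

## 7 Lower Bounds

We prove Theorem 3.2 according to which term attains the maximum in (2.2). For each of the four noise terms, we construct two admissible models with exactly the same law of $Y$. Constants here depend only on $d,\alpha,\beta$. Lemmas 7.1 and 7.2 are proved in Appendix C.

### 7.1 Perturbing the Density

Fix a smooth compact connected hypersurface of $\mathbb R^{d+1}$ whose intersection with $[-1,2]^d\times[-1,1]$ is $[-1,2]^d\times\{0\}$. Let $p_0$ be its uniform density. Fix a nonzero smooth $V$ supported in $(1/4,3/4)^d$ with $0\le V\le1$, and put
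$$\psi_\varsigma=\varsigma^{-2}\big(V(\cdot+\varsigma e_1)-2V+V(\cdot-\varsigma e_1)\big).$$
As $\varsigma\to0$, $\psi_\varsigma\to\partial_1^2V$ together with all derivatives. So there is $\varsigma_0\le1/8$ such that, uniformly in $0<\varsigma\le\varsigma_0$, the derivatives of $\psi_\varsigma$ are bounded, $\int\psi_\varsigma=0$ and $\int\psi_\varsigma^2\ge c$.

For an integer $m$, an amplitude $0<A\le m^{-\alpha}$ and $\omega\in\{0,1\}^{m^d}$, let $\mu^\omega$ have density
$$p^\omega(u)=p_0\Big(1+A\sum_{k\in\{0,\dots,m-1\}^d}\omega_k\psi_\varsigma(mu-k)\Big)$$
on $[0,1]^d\times\{0\}$, and density $p_0$ elsewhere.

For large $m$ and $L$, these measures satisfy Assumptions A and B, and $p_0/2\le p^\omega\le2p_0$. In particular, $\mathcal L_{T,T'}(\cdot\,;\mu^\omega)$ is comparable to the squared distance to $s_{\mu^\omega}$ in a Hilbert norm that does not depend on $\omega$.

**Lemma 7.1.** *If $m$ is large and $\omega,\omega'$ differ in at least $m^d/8$ coordinates, then*
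$$W_1(\mu^\omega,\mu^{\omega'})\ge cA/m,\qquad\mathcal L_{c/m^2,\,C/m^2}(s_{\mu^{\omega'}};\mu^\omega)\ge cA^2/m^2 .$$

In both cases below, $m\asymp\varepsilon_\star^{-1/(\alpha+1)}$ and $A\asymp m^{-\alpha}$. Hence $A/m\asymp\varepsilon_\star$ and $[c/m^2,C/m^2]\subset[T_\star,1]$.

**Case $\varepsilon_\star=\varepsilon_n$.** This case is standard; compare [8, 18]. Take no noise, $\varsigma=\varsigma_0$, $m=\lceil n^{1/(2\alpha+d)}\rceil$ and $A=a_0m^{-\alpha}$. The Varshamov–Gilbert bound gives at least $2^{m^d/8}$ vectors $\omega$, including $0$, separated as in Lemma 7.1. Moreover,
$$n\,\mathsf{KL}(\mu^\omega\|\mu^0)\le CnA^2\le Ca_0^2m^d .$$
For small $a_0$, Fano's inequality [26, Theorem 2.5] gives both lower bounds.

**Case $\varepsilon_\star=\theta^{2(\alpha+1)/(\alpha+2)}$.** Take $m=\lfloor\theta^{-2/(\alpha+2)}\rfloor$, $\varsigma=m\theta\le m^{-\alpha/2}$ and $A=\varsigma^2/2$. Put $\bar V(u)=\sum_kV(mu-k)$.

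Draw $X\sim\mu^0$. If $X=(u,0)$ with $u\in[0,1]^d$, let $\xi$ take each of the values $\pm\theta e_1$ with probability $\bar V(u)/2$. In all other cases let $\xi=0$. This noise is centered and bounded by $\theta$. On the cube, $Y$ has density
$$p_0\Big(1-\bar V(u)+\tfrac12\bar V(u+\theta e_1)+\tfrac12\bar V(u-\theta e_1)\Big)=p^{(1,\dots,1)}(u).$$
So the data have the same law as noiseless samples from $\mu^{(1,\dots,1)}$. Lemma 7.1 and the triangle inequality give both bounds.

### 7.2 Perturbing the Manifold

We work in $\mathbb C^2\times\mathbb R^d=\mathbb R^{d+4}$. Let $\vartheta$ be a uniform angle, and let $U$ be independent and uniform on $S^{d-1}$. For an integer $m\ge0$, $0\le\phi\le1/4$ and $a>0$, put
$$\nu^0=\operatorname{Law}(e^{i\vartheta},0,U),\qquad\nu^1=\operatorname{Law}(e^{i\vartheta}\cos\phi,\ ae^{im\vartheta},\ U).$$

**Lemma 7.2.** *Suppose that $a\asymp\varepsilon_\star$, $\phi^2\le a$ and $m\le C\varepsilon_\star^{-1/\beta}$. Then $\nu^0$ and $\nu^1$ satisfy Assumptions A and B for large $L$, and $W_1(\nu^0,\nu^1)\ge a$. For every $\tilde s$,*
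$$\mathcal L_{T_\star,1}(\tilde s;\nu^0)+\mathcal L_{T_\star,1}(\tilde s;\nu^1)\ge c\varepsilon_\star^2\log(1/\varepsilon_\star).$$

It remains to give $\nu^0$ and $\nu^1$ admissible noises that produce the same data. The idea comes from the non-uniqueness of principal curves studied by Duchamp and Stuetzle [9]. In codimension at least two, it can be realized explicitly.

Let $\Theta$ be a uniform angle and $\pm$ a fair sign, independent of each other and of $U$. For $\rho>0$, put
$$Y=(e^{i\Theta},\ \pm i\rho e^{im\Theta},\ U).$$
This is a sample from $\nu^0$ plus centered normal noise of norm $\rho$.

The angle $\vartheta=\Theta\pm\phi$ is also uniform and independent of the sign. Expanding the exponentials gives a second decomposition $Y=X+\xi$, with
$$X=\big(e^{i\vartheta}\cos\phi,\ \rho\sin(m\phi)e^{im\vartheta},\ U\big),\qquad\xi=\pm\big(-ie^{i\vartheta}\sin\phi,\ i\rho\cos(m\phi)e^{im\vartheta},\ 0\big).$$
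Here $X\sim\nu^1$ with $a=\rho\sin(m\phi)$. The noise is centered and $\|\xi\|\le\phi+\rho$. Taking the inner product with $\partial_\vartheta X$, whose norm is at least $1/2$, we find
$$\|\pi_X\xi\|\le|m\rho^2\sin(2m\phi)-\sin(2\phi)|.\tag{7.1}$$

**Case $\varepsilon_\star=(\gamma\theta)^{\beta/(\beta+1)}$.** Take $m=\lfloor\varepsilon_\star^{-1/\beta}\rfloor$, $\rho=\gamma/2$ and $\phi=\theta/4$. Since $\gamma^\beta\le\varepsilon_\star$, we have $m\gamma\le1$. Both terms in (7.1) then lie in $[0,2\phi]$, so $\|\pi_X\xi\|\le\theta$. Also $\|\xi\|\le\gamma$, and $a\in[\gamma\theta m/16,\gamma\theta m/8]$. Thus $a\asymp\varepsilon_\star$ and $\phi^2\le a$.

**Case $\varepsilon_\star=\gamma^\beta$.** Take $m=\lceil4/\gamma\rceil$, $\phi=m^{-\beta}$ and
$$\rho^2=\frac{\sin(2\phi)}{m\sin(2m\phi)}\in\Big[\frac1{2m^2},\frac2{m^2}\Big].$$
Then (7.1) vanishes and $\phi+\rho\le3/m\le\gamma$. Moreover $\phi/3\le a\le2\phi$, so $a\asymp\varepsilon_\star$ and $\phi^2\le a$.

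**Case $\varepsilon_\star=b$.** Take $m=\phi=0$ and $a=b$. Adding the constant normal vector $(0,b,0)$ to samples from $\nu^0$ gives noiseless samples from $\nu^1$.

Lemma 7.2 applies in all three cases, which completes the proof of Theorem 3.2. ∎

*Remark.* For $\beta=2$, the second case gives two manifolds at Hausdorff distance of order $\gamma^2$ with identical data laws. The Hausdorff bound stated in the arXiv version of [22] is of order $\gamma^3$, up to logarithms, at its largest admissible noise level $\gamma\asymp n^{-2/(3d+8)}$. That end of their range therefore appears to need a further hypothesis. We do not use their results.

## 8 Conclusion and Future Work

We have shown that dimension-free score estimation on a manifold remains possible under bounded noise of unknown law. For $d\ge3$ and $D\ge d+4$, the rate (2.2) is minimax in $W_1$ and $W_2$, and it is attained without any knowledge of the noise. For the score matching loss, the logarithm is necessary when one of the last three terms of (2.2) dominates. In the other regimes, our bounds differ by one logarithm.

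Several questions remain. We do not know whether a network trained on a suitably corrected denoising loss attains (2.2). Our estimator also uses the smoothness parameters and a lower bound on the density. Finally, noise with only finitely many moments would require a robust version of (3.1).

## Appendix A. Geometric Results

Write $\Phi_x(v)=x+v+N_x(v)$, where $N_x(v)\perp T_xM$. Since $\beta\ge2$,
$$\|\nabla N_x(v)\|\le L|v|,\qquad\|N_x(v)\|\le L|v|^2/2 .\tag{A.1}$$
For $\rho\le1/(8L)$, the ball $B(x,\rho)$ contains $\Phi_x(B(0,\rho/2))$. Hence
$$\mu(B(x,\rho))\ge c\rho^d\qquad(x\in M).\tag{A.2}$$

*Proof of Lemma 4.1.* The probability bound follows from (A.2) and a union bound over an $r^2/2$-net of $M$. The clean points behind the $G_j$ are $r/2$-separated, so (A.2) gives $J\le Cr^{-d}$. Every point of $M$ is within $r+2r^2<2r$ of some $G_j$.

Fix a chart. Let $x$ be the clean point behind $G$, and put $T=T_xM$. By (A.1), every candidate vector in Step 1 is within $Cr^2$ of $T$. For an orthonormal basis $(e_k)$ of $T$, there are candidates within $Cr^2$ of each $re_k/2$. The selected volume is therefore at least $(r/4)^d$.

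The singular values of the selected $D\times d$ matrix are at most $\sqrt d\,r$, so the smallest is at least $cr$. Every unit vector in $\operatorname{Im}P$ is thus within $Cr$ of $T$. The two spaces have equal dimension, so $\|PP^T-\pi_x\|\le Cr$.

Consider $A(v)=P^T(\Phi_x(v)-G)$ on $B_T(0,20r)$. We have $|A(0)|\le r^2$, and $\nabla A$ is within $Cr$ of a fixed isometry. For small $r$, the map $A$ is injective and its image contains $B_d(0,10r)$. On that ball $\|A^{-1}\|_{C^\beta}\le C$, by the inverse function theorem in dimension $d$.

Put $F=\Phi_x\circ A^{-1}$ and $f=Q(F-G)$. Every point of $M\cap B(G,10r)$ equals $\Phi_x(v)$ with $|v|<11r$ and $|A(v)|<10r$, which gives (a). The bounds $\|Q\nabla\Phi_x\|\le Cr$ and $\|f(A(0))\|\le r^2$ give (b). Finally,
$$\varrho=(p\circ F)\det(\mathrm{Id}+\nabla f^T\nabla f)^{1/2},$$
and $\beta-1\ge\alpha$ gives (c). ∎

*Proof of Lemma 4.2.* The nearest point is unique because $\gamma$ is less than the reach. We have $\|Y-X'\|\le\gamma$ and $\|X'-X\|\le2\gamma$, so $X'=\Phi_X(v)$ for some $v$. The first-order condition for the nearest point reads
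$$\pi_X\xi-v+\nabla N_X(v)^T(Y-X')=0 .$$
Hence $|v-\pi_X\xi|\le L\gamma|v|$, and so $|v|\le2\theta$. By (A.1),
$$\|X'-X-\pi_X\xi\|\le2L\gamma\theta+2L\theta^2\le4L\gamma\theta\le\theta .$$
The claims follow, since $\mathbb E[\pi_X\xi\mid X]=\pi_X\mathbb E[\xi\mid X]$ and $Y-X'=\xi-(X'-X)$. ∎

The next lemma is Peyre's inequality [20]. We include a proof that needs no regularity of the support.

**Lemma A.1.** *Let $\mu,\nu$ be compactly supported probability measures. If $|\int\varphi\,d(\nu-\mu)|\le\Delta\|\nabla\varphi\|_{L^2(\mu)}$ for all $\varphi\in C_c^\infty(\mathbb R^D)$, then $W_2(\mu,\nu)\le2\Delta$.*

*Proof.* By the Riesz theorem, there is a vector field $v$ with $\|v\|_{L^2(\mu)}\le\Delta$ and $\int\varphi\,d(\nu-\mu)=\int\langle\nabla\varphi,v\rangle d\mu$. The curve $m_s=(1-s)\mu+s\nu$ solves the continuity equation with velocity $v_s=v\,d\mu/dm_s$. Since $m_s\ge(1-s)\mu$, we have $\|v_s\|_{L^2(m_s)}\le\Delta/\sqrt{1-s}$. By [4, Theorem 8.3.1],
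$$W_2(\mu,\nu)\le\int_0^1\|v_s\|_{L^2(m_s)}ds\le2\Delta .\qquad∎$$

*Proof of Lemma 5.2.* Let $\|\nabla\varphi\|_{L^2(\mu)}\le1$. Put $M_j=F_j(B_d(0,9r))$, and let $\varphi_j$ be the average of $\varphi\circ F_j$ over $B_d(0,9r)$. The Euclidean Poincaré inequality gives $\int_{M_j}(\varphi-\varphi_j)^2d\mu\le C$.

If $B(G_j,2r)$ and $B(G_l,2r)$ meet on $M$, then $\mu(M_j\cap M_l)\ge c$ by (A.2). Hence $|\varphi_j-\varphi_l|\le C$. Since $M$ is connected and $J\le C$, we get $\|\varphi-\varphi_1\|_{L^2(\mu)}\le C$.

Let $\tilde\chi$ be a smooth cutoff equal to one on $B_d(0,3r)$ and supported in $B_d(0,9r)$. Then $\|\tilde\chi\,(\varphi\circ F_j-\varphi_1)\|_{H^1}\le C$. Both measures have mass one, so the integral of $\varphi$ against their difference equals
$$\sum_j\big\langle g_j-q_j,\ \tilde\chi\,(\varphi\circ F_j-\varphi_1)\big\rangle .$$
This is at most $C\sum_j\|g_j-q_j\|_{H^{-1}}$ in absolute value. Apply Lemma A.1. ∎

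## Appendix B. Concentration of the Oracle Regression

*Proof of Lemma 4.3.* We use Bernstein's inequality in Hilbert space [21]. If $V_i$ are independent and centered, with $\|V_i\|\le B$ and $\sum_i\mathbb E\|V_i\|^2\le v$, then
$$\mathbb P\Big(\Big\|\sum_iV_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2Bx/3}\Big).$$
All union bounds below involve at most $C_rn$ events.

*Counts.* Take a cube of the grid of mesh $\ell$. Suppose that $\|Y-G\|\le8r$ and that $P^T(X'-G)$ lies in this cube. Since $2\theta\le\ell$, the point $X$ lies in the chart, above the concentric cube of side $3\ell$. This has probability at most $C\ell^d$. Bernstein's inequality and $n\ell^d\ge n^c$ give (a) for grid cubes. Covering gives it for all cubes.

*Reduction to independent sums.* Define $W$ on $M$ by $W(F(u))=(w\mathbf m)((u-z)/h)$, and by zero outside the chart. Its support lies in $B(G,7r)$. By Lemma 4.1(a), $W$ is bounded and $C/h$-Lipschitz for the Euclidean distance. If $W(x_i')\ne0$, then $i\in I_z$. Hence
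$$S_z=\frac1{nh^d}\sum_{i=1}^nQ(y_i-x_i')W(x_i')^T$$
is a sum of independent terms. The same holds for $\Gamma_z$. If $W(X)$ or $W(X')$ is nonzero, then $X\in F(B_z)$, an event of probability at most $Ch^d$.

*The Gram matrix.* Replacing $X'$ by $X$ changes $\mathbb E\Gamma_z$ by at most $C\theta/h\le Cr$. After this replacement, the expectation is
$$\int(w\mathbf m\mathbf m^T)(v)\varrho(z+hv)\,dv\succeq c\,\mathrm{Id}.$$
For small $r$, Bernstein's inequality and $nh^d\ge n^c$ give (b).

*The noise term.* Write
$$h^d\,\mathbb ES_z=\mathbb E\big[Q\,\mathbb E[Y-X'\mid X]\,W(X)^T\big]+\mathbb E\big[Q(Y-X')(W(X')-W(X))^T\big].$$
By Lemma 4.2 and (4.1),
$$\|\mathbb ES_z\|\le C(b+\gamma\theta+\gamma\theta/h)\le C\varepsilon .$$
Since $\gamma\le h$, the summands of $S_z$ are bounded by $Ch/(nh^d)$, and their second moments add up to at most $Ch^{2-d}/n$. This bounds $\mathbb E\zeta_z^2$. Bernstein's inequality with $x=C\sqrt{h^{2-d}\log n/n}$ gives (c). ∎

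## Appendix C. Proofs for Section 7

*Proof of Lemma 7.1.* Put
$$\varphi(x)=(1-|x_{d+1}|)_+\sum_k(\omega_k-\omega_k')\,\psi_\varsigma\big(m(x_1,\dots,x_d)-k\big).$$
This function is bounded by $C$, is $Cm$-Lipschitz, and depends on $d+1$ coordinates. It satisfies $\int\varphi\,d(\mu^\omega-\mu^{\omega'})\ge cA$, which gives the bound on $W_1$.

For $t\le1$ and all $x$,
$$|\mathbb E\varphi(x+\sigma_tZ/c_t)-\varphi(x)|\le Cm\sqrt t .$$
The total variation norm of $\mu^\omega-\mu^{\omega'}$ is at most $CA$. So for $t_1=c_1/m^2$ with $c_1$ small,
$$\int\varphi(x/c_{t_1})\,d(\mu^\omega_{t_1}-\mu^{\omega'}_{t_1})\ge cA/2 .$$
By Pinsker's inequality, $\mathsf{KL}(\mu^\omega_{t_1}\|\mu^{\omega'}_{t_1})\ge c_2A^2$.

Each bump has integral zero. The Poincaré inequality on cubes of side $1/m$ and Lemma A.1 therefore give $W_2(\mu^\omega,\mu^{\omega'})\le CA/m$. By (2.1), the relative entropy at $t_2=C_2/m^2$ is at most $c_2A^2/2$ if $C_2$ is large.

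Integrating the identity in (2.1) over $[t_1,t_2]$ gives
$$\mathcal L_{t_1,t_2}(s_{\mu^{\omega'}};\mu^\omega)\ge\sigma_{t_1}^2c_2A^2/4\ge cA^2/m^2 .\qquad∎$$

*Proof of Lemma 7.2.* Denote the two complex coordinates by $x^{(1)},x^{(2)}$. The support of $\nu^1$ is the image of the support of $\nu^0$ under the map
$$(x^{(1)},x^{(2)})\mapsto\Big(x^{(1)}\cos\phi,\ x^{(2)}+a\,\tilde\kappa(|x^{(1)}|)\,(x^{(1)}/|x^{(1)}|)^m\Big),$$
with the other coordinates unchanged. Here $\tilde\kappa$ is a fixed smooth function supported in $(1/2,2)$ with $\tilde\kappa(1)=1$.

Since $a(1+m)^\beta\le C$, this map and its inverse have differentials bounded in $C^{\beta-1}$. A bi-Lipschitz diffeomorphism with Lipschitz differential preserves positive reach, with a bound depending only on these constants and the original reach [10, Theorem 4.19]. The inverse function theorem bounds the charts $\Phi_x$. The helix has constant speed, so both measures are uniform on their supports. Assumptions A and B follow. The test function $|x^{(2)}|$ gives $W_1(\nu^0,\nu^1)\ge a$.

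Let $T'=c_3\varepsilon_\star^{2/(\alpha+1)}$ with $c_3$ small, and take $t\in[T_\star,T']$. Since $W_2(\nu^0,\nu^1)\le a+\phi^2\le2a$, (2.1) and Pinsker's inequality give
$$\mathsf{TV}(\nu_t^0,\nu_t^1)\le Ca/\sqrt{T_\star}\le1/4 .$$

Let $X\sim\nu^1$. The estimate $a(X_t^{(1)}/|X_t^{(1)}|)^m$ of $X^{(2)}$ has mean squared error at most $Ca^2m^2t$. This is at most $a^2/16$, because $\beta\ge\alpha+1$ and $c_3$ is small. The conditional mean does at least as well, and $|X^{(2)}|=a$. By Markov's inequality, the set
$$\Omega_t=\{x:|e_{\nu^1}^{(2)}(t,x)|\ge a/2\}$$
has $\nu_t^1$-measure at least $3/4$. It therefore has measure at least $1/2$ under $\nu_t^0\wedge\nu_t^1$.

Since $e_{\nu^0}^{(2)}=0$, we conclude that
$$\sum_{k=0,1}\sigma_t^2\int\|\tilde s-s_{\nu^k}\|^2d\nu_t^k\ge\frac{c_t^2}{2\sigma_t^2}\int_{\Omega_t}\|e_{\nu^0}-e_{\nu^1}\|^2\,d(\nu_t^0\wedge\nu_t^1)\ge\frac{ca^2}t .$$
Integrate over $[T_\star,T']$ and use $T'/T_\star=c_3\varepsilon_\star^{-\alpha/(\alpha+1)}$. ∎
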